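# Asynchronous Distributed Regression with Data-Dependent Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biau and Zenine (2014) analyzed a consensus-based online regression estimate under a deterministic schedule of computations and messages. We determine how far determinism can be relaxed. Our setting has bounded delays and intercommunication intervals, convolution kernels, steps of order $1/t$, a design with a density, and a bounded noisy response. The law of the schedule is prescribed, but its dependence on the data is not. The estimate is consistent under every non-anticipating dependence if and only if the weights that the network eventually gives to the observations are asymptotically predictable from the past of the schedule. It is consistent under every dependence if and only if these weights have zero entropy rate. When a criterion fails, we construct a counterexample in which no fixed statistic of the observations is asymptotically correlated with the schedule. For periodic networks, we identify the worst pointwise limits as two conditional expectiles.

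## 1 Introduction

Convergence theorems for asynchronous algorithms often treat the timing of the network as settled before the data are drawn. A real system has several reasons to behave otherwise:

(i) The time needed to process an observation may depend on its value;

(ii) Messages may be compressed, prioritized or triggered according to their content;

(iii) A hostile router that cannot alter a message may still hold it back.

In each case, one may know the statistics of the delays very well and know nothing of how they are tied to the data.

We study this situation for the estimate of Biau and Zenine (2014), which runs the recursion of Révész (1977) inside the asynchronous model of Tsitsiklis et al. (1986). Each of $M$ processors receives independent copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$ and maintains an estimate of $r(x)=\mathbb E[Y\mid X=x]$. At each instant, it either takes a kernel step or averages its estimate with outdated estimates of other processors. The consistency theorem of Biau and Zenine allows any deterministic schedule with bounded delays and regular activity. By conditioning, it extends to random schedules that are independent of the data.

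Some restriction of this kind is needed. Let $Y$ be a fair sign independent of $X$, so that $r=0$, and let the processors alternate between one computation and one uniform average. Suppose that the value received from a processor is one tick old exactly when its last response was $-1$. The delays are then independent fair coin tosses, and every estimate converges to $(M-1)/(M+1)$.

Our purpose is to find exactly which schedule laws permit such a failure. We assume throughout that $X$ has a density, that $Y$ is bounded, and that the kernel is of convolution type. The negative results also require that $Y$ is not a function of $X$. Call *influence* of a computation the fraction of its step that survives in the eventual consensus.

- Consistency holds under every non-anticipating dependence if and only if the influences are asymptotically predictable (Theorem 3.1).
- It holds under every dependence if and only if the influences have zero entropy rate (Theorem 3.2).
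- For periodic weights and computing times, with steps asymptotic to multiples of $1/t$, the worst pointwise limits are explicit conditional expectiles (Theorem 3.3).

The first two criteria require no stationarity or Markov property, and they do not involve the distribution of $(X,Y)$. They imply that every network with $M\ge2$ fails under suitably coupled i.i.d. bounded delays, once these delays can exceed its intercommunication bound. For the periodic broadcast networks of Section 4, the hypothesis "deterministic delays" can be weakened to "delays of zero entropy rate", and no further.

The closest earlier work is that of Morral et al. (2014). They study a finite-dimensional algorithm without delays, in which observations and averaging matrices are drawn jointly given the current state, and they compute a mean field that includes the effect of their correlation. Bias from such a correlation is therefore known. Our counterexamples have no correlation at the level of any fixed statistic, and exploit instead the shrinking bandwidth. Zhao and Sayed (2015) treat random weights independent of the data, and Biau et al. (2016) treat fixed delays. Alistarh et al. (2018) allow an adaptive scheduler in shared memory, where every step is eventually applied in full. We know of no earlier necessary and sufficient condition on the law of the schedule.

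Theorem 3.2 is modeled on the theorem of Weiss (1971) and Kamae (1973), according to which a sequence of indices of positive lower density preserves normality exactly when it has zero entropy (see also Furstenberg, 1967, and Bergelson et al., 2020). Its positive half uses the mutual information method of Russo and Zou (2016) and Xu and Raginsky (2017). Expectiles are due to Newey and Powell (1987). Their role as extreme values of a boundedly reweighted mean is familiar in sensitivity analysis (Yadlowsky et al., 2022).

Section 2 describes the model and Section 3 states the theorems. Section 4 applies them to concrete networks, and Section 5 contains the proofs.

## 2 A model for data-dependent schedules

Let $Z_t^i=(X_t^i,Y_t^i)$, for $t\ge0$ and $1\le i\le M$, be independent copies of $(X,Y)$. Write $Z_t=(Z_t^1,\dots,Z_t^M)$, and let $\mu$ be the law of $X$. The estimates start from $r_1^i(x)=Y_0^i$ and obey, for $t\ge1$,

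$$
\begin{aligned}
r_{t+1}^i(x)&=\sum_{j=1}^M a_t^{ij}\,r^j_{t-D_t^{ij}}(x)+s_t^i(x),\\
s_t^i(x)&=\mathbf 1_{[t\in T^i]}\,\varepsilon_t^iK_t(x,X_t^i)\big(Y_t^i-r_t^i(x)\big).
\end{aligned}\tag{2.1}
$$

Here $a_t^{ij}$ is a weight, $D_t^{ij}$ is an integer delay, and $T^i$ is the set of times at which processor $i$ computes. This is the recursion of Biau and Zenine, with the data index shifted by one. Processor $i$ is *consistent* if

$$
\mathbb E\int|r_n^i(x)-r(x)|^2\mu(dx)\to0\quad\text{as }n\to\infty.
$$

Let $S_t$ collect the weights, the delays and the indicators $\mathbf 1_{[t\in T^i]}$ at time $t$. The *schedule* $S=(S_t)_{t\ge1}$ is random, with law $\nu$.

A *coupling* is a joint law of the schedule and the data with the above marginals. It is *causal* if, for every $t\ge1$,

$$
Z_t\text{ is independent of }(S_1,\dots,S_t,Z_0,\dots,Z_{t-1}).
$$

Thus a causal schedule may react to past observations but cannot foresee new ones.

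A coupling is *hidden* if $S$ is independent of the whole array $(X_t^i)$ and

$$
\frac1n\sum_{t=1}^n w_t(S)\big(\psi(Z_t)-\mathbb E\psi(Z_t)\big)\to0\quad\text{almost surely}\tag{2.2}
$$

for every bounded Borel $\psi$ and every uniformly bounded sequence of measurable functions $w_t$ of the entire schedule.

To define influences, fix $j$ and $t\ge0$. Put $z_n^i=0$ for $n\le t$, put $z_{t+1}^i=\mathbf 1_{[i=j]}$, and continue by

$$
z_{n+1}^i=\sum_{l=1}^M a_n^{il}z^l_{n-D_n^{il}},\qquad n\ge t+1.\tag{2.3}
$$

Write $\phi^{ij}(n,t)=z_n^i$. Under the assumptions below, this converges as $n\to\infty$ to a limit $\phi_t^j$ that does not depend on $i$ (Lemma 5.1). The *influence vector* at time $t\ge1$ is

$$
u_t=(u_t^1,\dots,u_t^M),\qquad u_t^j=\mathbf 1_{[t\in T^j]}\,\phi_t^j .
$$

It is a function of $(S_s)_{s\ge t}$. Even a causal scheduler may therefore affect $u_t$ after seeing $Z_t$.

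## 3 Assumptions and main results

The first three assumptions hold $\nu$-almost surely for all $t\ge1$, with a nonrandom $\alpha>0$ and nonrandom integers $B_1,B_2\ge0$.

**Assumption 1 (Convex combinations).** One has $\sum_j a_t^{ij}=1$, $a_t^{ii}\ge\alpha$ and $a_t^{ij}\in\{0\}\cup[\alpha,1]$. If $t\in T^i$, then $a_t^{ii}=1$.

**Assumption 2 (Bounded delays).** One has $0\le D_t^{ij}\le\min(B_1,t-1)$, with $D_t^{ij}=0$ if $i=j$ or $a_t^{ij}=0$.

**Assumption 3 (Connectivity and activity).** The pairs $(i,j)$ such that $a_s^{ij}>0$ for some $s\in[t,t+B_2]$ form a strongly connected graph on $\{1,\dots,M\}$. At least one processor computes during this interval.

These conditions follow from the network assumptions of Biau and Zenine. They also admit the computing times used in their experiments, where all processors periodically stop to average.

**Assumption 4 (Kernel and learning rate).**

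(a) $K_t(x,z)=h_t^{-d}K((x-z)/h_t)$, where $K\ge0$ is Borel and $\int K=1$. Moreover $K(z)\le L(\|z\|)$ for a bounded nonincreasing $L$ with $\int L(\|z\|)\,dz<\infty$.

(b) The bandwidths are deterministic, $h_t\to0$, and $th_t^d\to\infty$.

(c) The steps are deterministic, $\varepsilon_t^iK_t\le1$, and $C_1/t\le\varepsilon_t^i\le C_2/t$ for positive constants $C_1,C_2$.

**Assumption 5 (Distribution).** The law $\mu$ has a density $f$, and $|Y|\le\gamma$ for some $\gamma>0$.

The naive and Gaussian kernels are covered after normalization. No smoothness of $f$ or $r$ is required. We call $(X,Y)$ *noisy* if $\mathbb P(Y\ne r(X))>0$.

Our first criterion concerns the prediction error

$$
v_t=\mathbb E\big\|u_t-\mathbb E[u_t\mid S_1,\dots,S_t]\big\|^2,
$$

which depends only on $\nu$. We say that the influences are *predictable* if

$$
\frac1n\sum_{t=1}^n v_t\to0.\tag{P}
$$

**Theorem 3.1.** *Let Assumptions 1–5 hold.*

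*(a) If (P) holds, every processor is consistent under every causal coupling.*

*(b) If (P) fails and $(X,Y)$ is noisy, there is a hidden causal coupling under which no processor is consistent.*

The second criterion uses the rate-distortion function, or $\delta$-entropy, of the influences:

$$
H_n(\delta)=\inf\Big\{I(u_1,\dots,u_n;w):\ \frac1n\sum_{t=1}^n\mathbb E\|u_t-w_t\|\le\delta\Big\}.
$$

Here $I$ is mutual information, and $w=(w_1,\dots,w_n)$ ranges over random arrays in $[0,1]^{Mn}$ defined jointly with the influences. We say that the influences have *zero entropy rate* if

$$
H_n(\delta)=o(n)\quad\text{for every }\delta>0.\tag{E}
$$

**Theorem 3.2.** *Let Assumptions 1–5 hold.*

*(a) If (E) holds, every processor is consistent under every coupling.*

*(b) If (E) fails and $(X,Y)$ is noisy, there is a hidden coupling under which no processor is consistent.*

**Remark 3.1.** Deterministic schedules satisfy both criteria. For them, the theorems give consistency without the conditions of Biau and Zenine that $th_t^d$ be nondecreasing and $\sum_t(th_t^d)^{-2}$ be finite. Their statement, on the other hand, allows more general designs and kernels.

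We now measure the error when the law of the delays is unconstrained. Suppose that the weights and computing sets are deterministic and periodic, and that $t\varepsilon_t^j\to\beta_j$ for each $j$. Let $\overline u_t^j$ and $\underline u_t^j$ be the largest and smallest values of $u_t^j$ over all delay sequences allowed by Assumption 2. They are attained, by Lemma 5.1 and compactness, and they are periodic for $t\ge B_1$. Summing over one such period, set

$$
\kappa=\frac{\sum_{t,j}\beta_j\overline u_t^j}{\sum_{t,j}\beta_j\underline u_t^j}.
$$

For $c>0$, let $e_c(x)$ be the unique solution $\theta$ of

$$
c\,\mathbb E[(Y-\theta)^+\mid X=x]=\mathbb E[(Y-\theta)^-\mid X=x].
$$

This is the conditional expectile of level $c/(1+c)$, and $e_1=r$.

**Theorem 3.3.** *Let Assumptions 1–5 hold, with deterministic periodic weights and computing sets, and with $t\varepsilon_t^j\to\beta_j$. For $\mu$-almost every $x$, the following statements hold.*

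*(a) However the delays depend on the data, the distance from $r_n^i(x)$ to $[e_{1/\kappa}(x),e_\kappa(x)]$ tends to zero in probability, for all $i$.*

*(b) Some causal choice of delays, depending on $x$ and on the law of $(X,Y)$, gives $r_n^i(x)\to e_\kappa(x)$ in probability for all $i$. Another gives the limit $e_{1/\kappa}(x)$.*

At a given point, then, knowledge of future data does not enlarge the worst asymptotic error. The explicit form of $\kappa$ comes from the shrinking bandwidth. Observations near $x$ become so rare that the scheduler can devote the whole network to each of them in turn.

## 4 Applications and examples

Assumptions 4 and 5 remain in force.

### 4.1 General networks

The first application covers every choice of weights and computing times allowed by Biau and Zenine.

**Proposition 4.1.** *Let $M\ge2$, and fix deterministic weights and computing sets satisfying Assumptions 1 and 3. Let $B_1>B_2$. Suppose that the delays $D_t^{ij}$ with $t>B_1$, $i\ne j$ and $a_t^{ij}>0$ are i.i.d., with a law on $\{0,\dots,B_1\}$ that charges $0$ and $B_1$, and that all other delays are zero. Then (P) fails. Hence, for every noisy $(X,Y)$, some hidden causal coupling makes all processors inconsistent.*

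A relation between $B_1$ and $B_2$ is needed here. If the whole network stays idle for $B_1$ ticks before each exchange, the delays have no effect. This remedy reintroduces the waiting that asynchronous methods are meant to avoid.

### 4.2 Metronome networks

Following the experiments of Biau and Zenine, fix an integer $\tau\ge2$, called the metronome. All $M\ge2$ processors compute at times not divisible by $\tau$. At the other times they average with a fixed matrix $(a^{ij})$, which we take to be irreducible and doubly stochastic, with positive diagonal. We set $B_1=B_2=\tau-1$.

A unit step taken by $j$ at time $m\tau-l$, with $1\le l<\tau$, contributes $a^{ij}\mathbf 1_{[D_{m\tau}^{ij}<l]}$ to processor $i$ at the next average. Later averages preserve the sum of these contributions, since no delay reaches past the preceding average. Therefore

$$
u_{m\tau-l}^j=\frac1M\sum_{i=1}^M a^{ij}\mathbf 1_{[D_{m\tau}^{ij}<l]}.\tag{4.1}
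$$

We speak of *broadcast delays* when all receivers $i\ne j$ of processor $j$ experience the same delay $D_m^j$ in round $m$. Write $\mathbf D_m=(D_m^1,\dots,D_m^M)$.

**Proposition 4.2.** *For a metronome network with broadcast delays of any prescribed law, and for noisy $(X,Y)$, the following are equivalent:*

*(i) All processors are consistent under every causal coupling.*

*(ii) All processors are consistent under every coupling.*

*(iii) The Shannon entropy of $(\mathbf D_1,\dots,\mathbf D_m)$ is $o(m)$.*

In general, (P) is strictly weaker than (E). Take $\tau=2$ and no delays, but let a single processor, drawn uniformly and independently, compute at each odd time. Then $u_t^j=\mathbf 1_{[t\in T^j]}/M$, so $v_t=0$. Yet the influences at odd times are i.i.d. and nonconstant, so their rate-distortion function is positive for small $\delta$.

Finally, a single rule can attain the bound of Theorem 3.3 at almost all points at once.

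**Proposition 4.3.** *Consider the metronome network with $\tau=2$ and $a^{ij}=1/M$, and let $t\varepsilon_t^j\to\beta_j$. Then $\kappa=M$. The broadcast delays*

$$
D_m^j=\mathbf 1_{[Y_{2m-1}^j<e_M(X_{2m-1}^j)]}
$$

*are i.i.d. and causal, and $\mathbb E\int|r_n^i-e_M|^2\,d\mu\to0$ for all $i$.*

For a fair sign $Y$ independent of $X$, this is the example of the introduction. With 28 processors, the limit is $27/29$ instead of $0$.

## 5 Proofs

### 5.1 Some preliminary results

The letter $C$ denotes a finite constant that may change between occurrences. The first lemma is due to Tsitsiklis et al. (1986). We include a proof because we need constants that are uniform over schedules.

**Lemma 5.1.** *There are $A,\eta>0$ and $\rho\in(0,1)$, depending only on $M,\alpha,B_1,B_2$, such that under Assumptions 1–3 the limits $\phi_t^j$ exist and*

$$
\phi_t^j\ge\eta,\qquad\sum_j\phi_t^j\le1,\qquad|\phi^{ij}(n,t)-\phi_t^j|\le A\rho^{n-t}\quad(n>t).
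$$

*Moreover, $\phi^{ij}(n,t)$ depends only on $S_{t+1},\dots,S_{n-1}$.*

*Proof.* The last assertion is clear from (2.3). For $n\ge t+1$, let $\underline z_n$ and $\overline z_n$ be the minimum and maximum of $z_s^i$ over all $i$ and $\max(1,n-B_1)\le s\le n$. By convexity, $\underline z_n$ is nondecreasing and $\overline z_n$ is nonincreasing.

Fix $n$, put $y=z-\underline z_n$, and let $G_m=\{i:y_m^i\ge\alpha^{m-n}y_n^j\}$ for $m\ge n$. Then $j\in G_n$, and $G_m\subset G_{m+1}$ because $a_m^{ii}\ge\alpha$. If $G_m$ is a proper subset, Assumption 3 provides $i\notin G_m$, $l\in G_m$ and $s\in[m+B_1,m+B_1+B_2]$ with $a_s^{il}>0$. Since $s-D_s^{il}\ge m$, we get $i\in G_{s+1}$.

Thus $G_m$ contains all processors once $m\ge n+(M-1)(B_1+B_2+1)$. With $N=M(B_1+B_2+1)$, this and the symmetric argument give

$$
\underline z_{n+N}-\underline z_n\ge\alpha^N(z_n^j-\underline z_n),\qquad
\overline z_n-\overline z_{n+N}\ge\alpha^N(\overline z_n-z_n^j).
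$$

Adding these inequalities shows that $\overline z_n-\underline z_n$ contracts by a factor $1-\alpha^N$ every $N$ steps. The first one, at $n=t+1$, gives $\phi_t^j\ge\alpha^N$. Finally, $\sum_j\phi^{ij}(n,t)$ solves (2.3) with initial values in $[0,1]$, so it stays in $[0,1]$. ∎

**The agreement sequence.** As in Tsitsiklis et al. (1986) and Biau and Zenine (2014), define

$$
r_n^\star=\sum_j\phi_0^jY_0^j+\sum_{t=1}^{n-1}\sum_j\phi_t^js_t^j.
$$

By linearity, $r_n^i$ is given by the same expression with $\phi^{ij}(n,t)$ in place of $\phi_t^j$. Every update in (2.1) is a convex combination, so $|r_n^i|\le\gamma$ and $|s_t^j|\le C/(th_t^d)$. Lemma 5.1 yields

$$
\sup_x|r_n^i(x)-r_n^\star(x)|\le C\rho^n+C\sum_{t=1}^{n-1}\frac{\rho^{n-t}}{th_t^d}\le\xi_n\tag{5.1}
$$

for a deterministic sequence $\xi_n\downarrow0$. With $k_t^j=\varepsilon_t^jK_t(x,X_t^j)$, we also have

$$
r_{t+1}^\star(x)=r_t^\star(x)+\sum_j u_t^jk_t^j\big(Y_t^j-r_t^j(x)\big).\tag{5.2}
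$$

Both relations hold pathwise, hence under every coupling.

**Regular points.** Under Assumption 4(a)–(b), for each $g\in L^1(\mathbb R^d)$, one has $\int K_t(x,z)g(z)\,dz\to g(x)$ almost everywhere (Stein, 1970, Chapter III, Theorem 2). Applying this to $|g-q|-|q|$ for all rational $q$ gives

$$
\int K_t(x,z)|g(z)-g(x)|\,dz\to0\quad\text{almost everywhere}.
$$

Take $g=f$ and $g=\varphi f$, with $\varphi$ bounded and Borel. For $\mu$-almost every $x$, we obtain

$$
\begin{gathered}
p_t(x):=\mathbb EK_t(x,X)\to f(x)>0,\qquad
\mathbb E\big[K_t(x,X)\mathbf 1_{[\|X-x\|>\sqrt{h_t}]}\big]\to0,\\
\mathbb E\big[K_t(x,X)|\varphi(X)-\varphi(x)|\big]\to0.
\end{gathered}\tag{5.3}
$$

Let $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$. Call $x$ *regular* if (5.3) holds for $\varphi=r$, $\sigma^2$, $e_M$, and $\mathbb E[(Y-\theta)^\pm\mid X=\cdot\,]$ for all real $\theta$. The last functions are 1-Lipschitz in $\theta$, so rational $\theta$ suffice, and $\mu$-almost every point is regular. At a regular point,

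$$
\mathbb Ek_t^j=O(1/t),\qquad\mathbb E(k_t^j)^2\le\frac{Cp_t(x)}{t^2h_t^d}=o(1/t).\tag{5.4}
$$

**A comparison lemma.** Here $x$ is either a fixed regular point or a point of law $\mu$ drawn independently of everything else. Convergence in probability is understood accordingly, while $\mathbb E$ is always taken at fixed $x$. Call a random sequence $(c_t)$ *negligible* if, for every $\lambda\in(0,1)$,

$$
\max_{\lambda n\le l\le n}\Big|\sum_{t=l}^n c_t\Big|\to0\quad\text{in probability}.
$$

This is a version of the noise condition of Kushner and Clark (1978). Sums of negligible sequences are negligible. At fixed $x$, each of the following is sufficient:

- $\mathbb E|c_t|=o(1/t)$;
- the $c_t$ are independent and centered, with $\mathbb Ec_t^2=o(1/t)$, by Kolmogorov's inequality;
- $tc_t$ is deterministic and eventually periodic with mean zero, by summation by parts.

Negligibility at almost every fixed $x$ implies negligibility at a random $x$, by dominated convergence.

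For a measurable $\theta=\theta(x)\in[-\gamma,\gamma]$, put

$$
g_t=\sum_j u_t^jk_t^j\in[0,1],\qquad b_t=\sum_j u_t^jk_t^j(Y_t^j-\theta).
$$

**Lemma 5.2.** *Suppose that, for a negligible sequence $(c_t)$,*

$$
g_t\ge\eta\,p_t(x)\sum_j\mathbf 1_{[t\in T^j]}\varepsilon_t^j+c_t.\tag{5.5}
$$

*If $(b_t)$ is bounded above by a negligible sequence, then $(r_n^i(x)-\theta)^+\to0$ in probability for all $i$. If it is bounded below by a negligible sequence, the same holds for $(r_n^i(x)-\theta)^-$.*

*Proof.* Suppose that $b_t\le c_t'$ with $(c_t')$ negligible. By (5.1) and (5.2), the error $y_t=r_t^\star(x)-\theta$ is bounded and satisfies

$$
y_{t+1}\le(1-g_t)y_t+c_t'+g_t\xi_t.
$$

Let $m=\lceil\lambda n\rceil$ and $\Pi_t=\prod_{s=t}^n(1-g_s)$. Since $\sum_{t=m}^n\Pi_{t+1}g_t\le1$, iteration gives

$$
y_{n+1}\le C\exp\Big(-\sum_{t=m}^n g_t\Big)+\sum_{t=m}^n\Pi_{t+1}c_t'+\xi_m.
$$

The factors $\Pi_{t+1}$ are nonnegative and increase to $\Pi_{n+1}=1$. By summation by parts, the middle term is a convex combination of the sums $\sum_{t=l}^n c_t'$, $m\le l\le n$. It therefore tends to zero in probability. By (5.5) and Assumption 3,

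$$
\sum_{t=m}^n g_t\ge\frac{\eta C_1f(x)}{B_2+1}\log\frac1\lambda-o_{\mathbb P}(1).
$$

Let $n\to\infty$, then $\lambda\to0$, and use (5.1). The other assertion is symmetric. ∎

### 5.2 Proof of Theorems 3.1(a) and 3.2(a)

Let $x$ have law $\mu$. For $\psi(y)=1$ or $\psi(y)=y$, set

$$
\chi_t^j(x)=k_t^j\psi(Y_t^j)-\mathbb E[k_t^j\psi(Y_t^j)],\qquad c_t^\psi=\sum_j u_t^j\chi_t^j(x).
$$

It is enough to show that both sequences $(c_t^\psi)$ are negligible. Indeed, (5.5) then holds with $c_t=c_t^1$. For $\theta=r(x)$, we have

$$
b_t=c_t^y-r(x)c_t^1+\sum_j u_t^j\varepsilon_t^j\,\mathbb E\big[K_t(x,X)(r(X)-r(x))\big],
$$

and the last term is $o(1/t)$ by (5.3). Lemma 5.2 and bounded convergence then give consistency.

Fix $\psi$ and $\lambda$. For $w\in[0,1]^{Mn}$, define

$$
F_n(w)=\int\min\Big(1,\max_{\lambda n\le l\le n}\Big|\sum_{t=l}^n\sum_j w_t^j\chi_t^j(x)\Big|\Big)\min(f(x),1)\,dx.
$$

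The finite measure $\min(f,1)\,dx$ has the same null sets as $\mu$, so it suffices to prove that $\mathbb EF_n(u)\to0$. Since $\int|\chi_t^j(x)|\,dx\le C/t$ for all values of the data,

$$
|F_n(u)-F_n(w)|\le\frac Cn\sum_{t=1}^n\|u_t-w_t\|.\tag{5.6}
$$

For the same reason, when $w$ is fixed, changing one $Z_t$ changes $F_n(w)$ by at most $C/n$.

Suppose that $w$ is deterministic, or that the coupling is causal and each $w_t$ is a function of $S_1,\dots,S_t$. Then the variables $\sum_j w_t^j\chi_t^j(x)$ are martingale differences. Doob's inequality gives

$$
\mathbb EF_n(w)\le\overline F_n:=\int\min\Big(1,\,4\Big[\sum_{\lambda n\le t\le n}\sum_j\mathbb E\chi_t^j(x)^2\Big]^{1/2}\Big)\mu(dx).\tag{5.7}
$$

By (5.4) and dominated convergence, $\overline F_n\to0$.

*Causal couplings.* Take $w_t=\mathbb E[u_t\mid S_1,\dots,S_t]$. By (5.6) and (5.7),

$$
\mathbb EF_n(u)\le\overline F_n+C\Big(\frac1n\sum_{t=1}^n v_t\Big)^{1/2}.
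$$

This tends to zero under (P), which proves Theorem 3.1(a).

*Arbitrary couplings.* We use two standard inequalities. If a function $F$ of $n$ independent variables changes by at most $a$ when one variable is changed, then $\log\mathbb Ee^{s(F-\mathbb EF)}\le ns^2a^2/8$ (McDiarmid, 1989). For probability measures $P,Q$ and bounded $G$, the Donsker–Varadhan inequality states that $\mathbb E_PG\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^G$.

Let $w$ be any random array. Take for $P$ the joint law of $w$ and $(Z_1,\dots,Z_n)$, and for $Q$ the product of their laws. Applying (5.7) to deterministic arrays, we obtain for all $s>0$

$$
s\big(\mathbb EF_n(w)-\overline F_n\big)\le I(w;Z_1,\dots,Z_n)+Cs^2/n.
$$

Now choose $w$ admissible in the definition of $H_n(\delta)$, with information at most $H_n(\delta)+1$. Generate it conditionally independently of the data given $(u_1,\dots,u_n)$. The data processing inequality gives $I(w;Z_1,\dots,Z_n)\le H_n(\delta)+1$. Optimizing in $s$ and using (5.6),

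$$
\mathbb EF_n(u)\le C\delta+\overline F_n+C\sqrt{\frac{H_n(\delta)+1}{n}}.
$$

Under (E), let $n\to\infty$ and then $\delta\to0$. This proves Theorem 3.2(a). ∎

### 5.3 Proof of Theorems 3.1(b) and 3.2(b)

Both counterexamples come from one construction. We draw the schedule first and tilt the law of each observation by a martingale difference. The tilt vanishes from the law of the data but remains correlated with the influence.

**Proposition 5.1.** *Let Assumptions 1–5 hold, with $(X,Y)$ noisy. Let $(V_t)_{t\ge1}$ be random vectors defined jointly with $S$, and let $\mathcal V_t=\sigma(V_1,\dots,V_t)$, with $\mathcal V_0$ trivial. For an integer $\ell\ge0$, put*

$$
\Delta_t=\mathbb E[u_t\mid\mathcal V_{t+\ell}]-\mathbb E[u_t\mid\mathcal V_{t+\ell-1}].
$$

*Suppose that*

$$
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\|\Delta_t\|^2>0.\tag{5.8}
$$

*Then there is a hidden coupling under which no processor is consistent, and under which each $Z_t$, $t\ge1$, is independent of $(V_1,\dots,V_{t+\ell-1},Z_0,\dots,Z_{t-1})$.*

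*Proof.* **Step 1: Construction.** For $m\ge0$, let $I_m=\{2^m,\dots,2^{m+1}-1\}$ and

$$
\omega_m=\Big(\sup_{t\ge2^m}h_t\Big)^{-1/4},\qquad\varsigma_m(x)=\cos(\omega_mx^{(1)}),
$$

where $x^{(1)}$ is the first coordinate of $x$. Then $\omega_m\to\infty$ and $\max_{t\in I_m}\omega_m\sqrt{h_t}\to0$.

Let $P_0$ be the law of $M$ independent copies of $(X,Y)$. Draw $(S,V)$ from its law. Given $(S,V)$, draw the $Z_t$ independently, with $Z_0\sim P_0$ and, for $t\in I_m$, with $Z_t$ having the $P_0$-density

$$
q_t\big((x^j,y^j)_{j\le M}\big)=1+\frac1{4\gamma}\sum_j\Delta_t^j\,\varsigma_m(x^j)\big(y^j-r(x^j)\big).
$$

This function is nonnegative, because $\sum_j|\Delta_t^j|\le2$ and $|y^j-r(x^j)|\le2\gamma$. It integrates to one, because $\mathbb E[Y-r(X)\mid X]=0$.

**Step 2: The data have the required law.** The vector $(V_1,\dots,V_{t+\ell},Z_0,\dots,Z_t)$ has density $q_1\cdots q_t$ with respect to the product of the law of $(V_1,\dots,V_{t+\ell})$ and $P_0^{\otimes(t+1)}$. Only $q_t$ involves $V_{t+\ell}$. Since $\mathbb E[\Delta_t\mid\mathcal V_{t+\ell-1}]=0$, integrating out $V_{t+\ell}$ replaces $q_t$ by $1$. The remaining density does not involve $Z_t$.

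Hence $Z_t$ has law $P_0$ and is independent of $(V_1,\dots,V_{t+\ell-1},Z_0,\dots,Z_{t-1})$. In particular, we have constructed a coupling.

**Step 3: The coupling is hidden.** Integrating out the responses also replaces $q_t$ by $1$. The covariates are therefore independent of $(S,V)$.

For bounded Borel $\psi$ and $t\in I_m$,

$$
\mathbb E[\psi(Z_t)\mid S,V]-\mathbb E\psi(Z_t)=\frac1{4\gamma}\sum_j\Delta_t^j\int\varsigma_m(x)\psi_j(x)f(x)\,dx,
$$

where $\psi_j(x)=\mathbb E[\psi(Z_0)(Y_0^j-r(x))\mid X_0^j=x]$ is bounded. By the Riemann–Lebesgue lemma, the right side tends to zero uniformly in $(S,V)$. The strong law for bounded independent variables, applied conditionally on $(S,V)$, gives (2.2).

**Step 4: The drift at a regular point.** Put

$$
U_m(x)=\sum_{t\in I_m}\sum_j u_t^jk_t^j\big(Y_t^j-r(X_t^j)\big),\qquad
J_m=\frac1{4\gamma}\sum_{t\in I_m}\sum_j\varepsilon_t^j\,\mathbb E(\Delta_t^j)^2.
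$$

The sequence $(J_m)$ is bounded. It does not tend to zero, by (5.8) and $\varepsilon_t^j\ge C_1/t$.

Condition on $(S,V)$ and integrate against $q_t$. Only the $j$th summand of $q_t$ contributes to the $j$th summand of $U_m$, and $\mathbb E[u_t^j\Delta_t^j]=\mathbb E(\Delta_t^j)^2$. Thus

$$
\mathbb E\big[u_t^jk_t^j(Y_t^j-r(X_t^j))\big]
=\frac{\varepsilon_t^j}{4\gamma}\,\mathbb E(\Delta_t^j)^2\;\mathbb E\big[K_t(x,X)\varsigma_m(X)\sigma^2(X)\big].
$$

On the event $\|X-x\|\le\sqrt{h_t}$, we have $|\varsigma_m(X)-\varsigma_m(x)|\le\omega_m\sqrt{h_t}$. It follows from (5.3) that, at every regular $x$,

$$
\mathbb EU_m(x)=J_m\,\varsigma_m(x)\sigma^2(x)f(x)+o(1).\tag{5.9}
$$

**Step 5: Consistency would force the drift to vanish.** Suppose that some processor is consistent. By (5.1), $r_t^\star(x)-r(x)\to0$ in $\mathbb P\otimes\mu$-probability. We claim that the same is true of

$$
\Omega_m(x)=\xi_{2^m}+\max_{2^m\le t\le2^{m+1}}|r_t^\star(x)-r(x)|.
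$$

Fix an integer $a\ge1$ and, for $m\ge a$, cut $I_m$ into $2^a$ equal blocks. The errors at the finitely many endpoints tend to zero in probability. By (5.2), within a block $r_t^\star(x)$ moves by at most $2\gamma\sum_{t,j}k_t^j$, the sum being over that block.

The law of this sum depends only on the law of the data. Its mean is at most $MC_22^{-a}(f(x)+o(1))$, and its variance tends to zero by (5.4). Letting $m\to\infty$ and then $a\to\infty$ proves the claim. As $\Omega_m$ is bounded, $\int\mathbb E\Omega_m^2\,d\mu\to0$.

Let $\Gamma_m=\sum_{t\in I_m}\sum_j k_t^j$. Summing (5.2) over $I_m$ gives

$$
|U_m(x)|\le(2+\Gamma_m)\,\Omega_m(x)+\sum_{t\in I_m}\sum_j k_t^j|r(X_t^j)-r(x)|.
$$

At a regular $x$, the sequence $\mathbb E\Gamma_m^2$ is bounded by (5.4), and the expectation of the last sum tends to zero by (5.3). By the Cauchy–Schwarz inequality, $\mathbb EU_m(x)\to0$ in $\mu$-measure.

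By (5.9), $J_m\varsigma_m\to0$ in $\mu$-measure on $B=\{\sigma^2>0\}$, and so $J_m^2\int_B\varsigma_m^2\,d\mu\to0$. The Riemann–Lebesgue lemma gives $\int_B\varsigma_m^2\,d\mu\to\mu(B)/2$, which is positive because $(X,Y)$ is noisy. Hence $J_m\to0$, contradicting Step 4. ∎

*Proof of Theorem 3.1(b).* Take $V_t=S_t$, and write $\Delta_{t,\ell}$ to display the lag. By Lemma 5.1, $u_t^j$ is within $A\rho^q$ of a function of $S_1,\dots,S_{t+q}$. Orthogonality of martingale differences gives, for every $q\ge1$,

$$
v_t\le\sum_{\ell=1}^q\mathbb E\|\Delta_{t,\ell}\|^2+MA^2\rho^{2q}.
$$

If (P) fails, a sufficiently large $q$ shows that (5.8) holds for some $\ell\ge1$. Apply Proposition 5.1. The resulting coupling is causal because $t+\ell-1\ge t$. ∎

*Proof of Theorem 3.2(b).* Given $S$, let the $V_t^j$ be independent Bernoulli variables with parameters $(1+u_t^j)/3$. Take $\ell=0$ and $w_t=\mathbb E[u_t\mid\mathcal V_{t-1}]$. Then

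$$
\mathbb E[\Delta_t^jV_t^j]=\mathbb E[(u_t^j-w_t^j)V_t^j]=\tfrac13\mathbb E(u_t^j-w_t^j)^2.
$$

Suppose that (5.8) is false. The Cauchy–Schwarz inequality then yields

$$
\sum_{t=1}^n\mathbb E\|u_t-w_t\|^2=o(n).\tag{5.10}
$$

Mutual information is at most the mean divergence from any fixed reference law. For $(V_1,\dots,V_n)$, use the reference law under which the coordinates of $V_t$, given the past, are independent Bernoulli variables with parameters $(1+w_t^j)/3$. The divergence between Bernoulli laws with parameters $p,p'\in[1/3,2/3]$ is at most $(p-p')^2/(p'(1-p'))\le\frac92(p-p')^2$. By the chain rule,

$$
I(u_1,\dots,u_n;V_1,\dots,V_n)\le\tfrac12\sum_{t=1}^n\mathbb E\|u_t-w_t\|^2=o(n).
$$

The array $(w_1,\dots,w_n)$ is a function of $(V_1,\dots,V_n)$, and its average distortion tends to zero by (5.10). Hence (E) holds. Therefore, if (E) fails, (5.8) is true and Proposition 5.1 applies. ∎

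### 5.4 Proof of Theorem 3.3

Fix a regular $x$. We treat $\theta=e_\kappa(x)$; the other endpoint follows by changing $Y$ into $-Y$.

We have $g_t\ge\eta\sum_j\mathbf 1_{[t\in T^j]}k_t^j$, and the sets $T^j$ are deterministic. So (5.4) gives (5.5), however the delays are chosen.

*(a)* We have

$$
b_t\le\overline b_t:=\sum_j k_t^j\big[\overline u_t^j(Y_t^j-\theta)^+-\underline u_t^j(Y_t^j-\theta)^-\big].
$$

The $\overline b_t$ are independent, with variance $o(1/t)$. With $m_\pm=\mathbb E[(Y-\theta)^\pm\mid X=x]$, relation (5.3) gives

$$
t\,\mathbb E\overline b_t=f(x)\sum_j\beta_j\big(\overline u_t^jm_+-\underline u_t^jm_-\big)+o(1).
$$

The main term is eventually periodic. Its sum over a period is zero, since $\kappa m_+=m_-$. Thus $(\overline b_t)$ is negligible, and Lemma 5.2 applies.

*(b)* For every $(j,t)$, fix a delay sequence that maximizes $u_t^j$ and one that minimizes it. Call the observation $(j,t)$ *near* if $\|X_t^j-x\|\le\sqrt{h_t}$.

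At time $s$, find the latest near observation $(j,t)$ with $1\le t<s$, breaking ties by the smallest $j$. Use the time-$s$ delays of its maximizing sequence if $Y_t^j>\theta$, and those of its minimizing sequence otherwise. If there is no such observation, use zero delays. This rule is causal and satisfies Assumption 2.

Fix $q\ge1$. Let $G_t^j$ be the event that some observation other than $(j,t)$, made at a time in $[t,t+q]$, is near. This event is independent of $Z_t^j$, and its probability tends to zero because $\mu(\{x\})=0$.

If $(j,t)$ is near and $G_t^j$ does not occur, the delays at times $t+1,\dots,t+q$ are those of the selected extremal sequence. By Lemma 5.1, $u_t^j$ is then within $2A\rho^q$ of the corresponding extreme value. Consequently,

$$
t\,\mathbb E|b_t-\overline b_t|\le C\,\mathbb E\big[K_t(x,X)\mathbf 1_{[\|X-x\|>\sqrt{h_t}]}\big]+Cp_t(x)\Big(\max_j\mathbb P(G_t^j)+\rho^q\Big).
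$$

Letting $t\to\infty$ and then $q\to\infty$ gives $\mathbb E|b_t-\overline b_t|=o(1/t)$. Hence $(b_t)$ is negligible, and both halves of Lemma 5.2 apply. ∎

### 5.5 Proof of Propositions 4.1–4.3

*Proof of Proposition 4.1.* Let $t\ge B_1$ and $t\in T^j$. By Assumption 3, there are $i\ne j$ and $s\in[t+1,t+1+B_2]$ with $a_s^{ij}>0$. The solution of (2.3) associated with $(j,t)$ satisfies $z_s^j\ge\alpha^{B_2}$. It also satisfies $z_{s-B_1}^j=0$, since $s-B_1\le t$.

Change $D_s^{ij}$ from $B_1$ to $0$, keeping all other delays fixed. This adds $a_s^{ij}z_s^j$ to $z_{s+1}^i$. By linearity, it increases $u_t^j$ by

$$
a_s^{ij}z_s^j\phi_s^i\ge\alpha^{B_2+1}\eta.
$$

Let $p>0$ be the smaller of the probabilities of these two delay values. Since $S_1,\dots,S_t$ are determined by the other delays,

$$
v_t\ge\mathbb E\operatorname{Var}\big(u_t^j\mid\text{all delays except }D_s^{ij}\big)\ge\frac p2\big(\alpha^{B_2+1}\eta\big)^2.
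$$

The computing times have lower density at least $1/(B_2+1)$, so (P) fails. Theorem 3.1(b) gives the last assertion. ∎

*Proof of Proposition 4.2.* Assume (iii), and put $w_t^j=\mathbf 1_{[t\in T^j]}\phi^{1j}(n+1,t)$ for $t\le n$. This array is a function of $S_1,\dots,S_n$, so its entropy is $o(n)$. Its total distortion is bounded, by Lemma 5.1. Hence (E) holds, and (ii) follows from Theorem 3.2(a). Clearly (ii) implies (i).

Assume (i). Then (P) holds by Theorem 3.1(b). For broadcast delays, (4.1) becomes

$$
u_{m\tau-l}^j=\frac1M\Big(1-(1-a^{jj})\mathbf 1_{[D_m^j\ge l]}\Big),\qquad1\le l<\tau,
$$

and $a^{jj}<1$ by irreducibility. These indicators determine $\mathbf D_m$. Moreover, the schedule up to time $m\tau-l$ carries exactly the information in $\mathbf D_1,\dots,\mathbf D_{m-1}$.

The entropy of a Bernoulli variable is at most twice its standard deviation. Subadditivity of entropy and Jensen's inequality therefore give

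$$
H(\mathbf D_m\mid\mathbf D_1,\dots,\mathbf D_{m-1})\le C\sum_{l=1}^{\tau-1}\sqrt{v_{m\tau-l}}.
$$

Summing over $m$ and using (P) with the Cauchy–Schwarz inequality proves (iii). ∎

*Proof of Proposition 4.3.* By (4.1), $\overline u_t^j=1/M$ and $\underline u_t^j=1/M^2$ at odd times. Hence $\kappa=M$. Each delay is a fixed function of a separate past observation, so the delays are i.i.d. and causal.

Fix a regular $x$ and $\theta=e_M(x)$. At odd times, the rule gives the influence $\overline u_t^j$ when $Y_t^j\ge e_M(X_t^j)$ and $\underline u_t^j$ otherwise. The $j$th terms of $b_t$ and $\overline b_t$ can thus differ only when $Y_t^j$ lies between $e_M(X_t^j)$ and $\theta$. By (5.3),

$$
\mathbb E|b_t-\overline b_t|\le\sum_j\mathbb E\big[k_t^j|e_M(X_t^j)-e_M(x)|\big]=o(1/t).
$$

As in Section 5.4, $r_n^i(x)\to e_M(x)$ in probability. Bounded convergence completes the proof. ∎
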